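\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\spara}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb{E}}

\title{Why Does One Miner Prevail?\\ A Short Proof of Monopolization for\\ Two-Miner Single-Lottery Proof-of-Stake}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Proof-of-Stake (PoS), a block reward raises its recipient's chance of winning later blocks. Huang, Tang, Cong, Lim and Xu showed that under single-lottery PoS (SL-PoS), with two miners and a constant block reward, this feedback ends in monopoly: each miner's fraction of the rewards tends almost surely to $0$ or $1$. Their proof relies on convergence and non-convergence theorems for stochastic approximation. We give a self-contained proof of about one page, valid for all positive initial stakes and every positive constant reward. One elementary inequality bounds the probability of each individual state of the game, and the first Borel--Cantelli lemma does the rest. The proof needs no martingale and no analysis of equilibria. It also yields a rate: after $n$ blocks, the reward fraction lies in a fixed closed subinterval of $(0,1)$ with probability $O(n^{-1/3})$.
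\end{abstract}

\noindent\textbf{Keywords:} Proof-of-Stake; Fairness; Monopolization; Nonlinear urn

\section{Introduction}

\subsection{Background}
A PoS blockchain chooses block proposers according to stake and pays them in stake. It is natural to ask whether such a system hands almost all rewards to one participant. Huang et al.~\cite{Huang} studied this question for Proof-of-Work and three PoS protocols. They found that SL-PoS, their model of NXT, is the one that does so. In a game between two miners, the reward fraction of each converges to $0$ or $1$ with probability one, so the protocol is not robustly fair \cite[Theorem~4.9]{Huang}. This rich-get-richer theorem is the subject of the present paper.

Their proof takes the standard route for nonlinear urns \cite{HLS,Pem90,Pem07}. The stake share is written as a stochastic approximation whose drift vanishes at $0$, $1/2$ and $1$. One theorem of Renlund~\cite{Renlund} gives convergence to one of these points. A second excludes $1/2$, and a third shows that the endpoints are possible limits. The work lies in those cited theorems, especially the second. There one shows that noise moves the share away from $1/2$, that the share then has a uniformly positive chance of staying away, and that a zero--one law turns this chance into certainty.

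\subsection{Contributions}
We study the distribution of the game at a fixed time. After $n$ blocks there are only $n+1$ possible states. We show that each state in which both miners have won at least a fixed positive fraction of the blocks has probability $O(n^{-4/3})$. Hence all such states together have probability $O(n^{-1/3})$. Because a miner never loses a block she has won, this estimate at the times $n=2^j$ already gives almost sure monopolization. A single bound thus proves convergence and excludes every interior limit, including $1/2$.

For the two-miner game with a constant reward, our contributions are the following.
\begin{enumerate}
\item We prove the monopolization theorem of \cite{Huang}, for the same range of parameters, from one algebraic inequality. The only probabilistic theorem used is the first Borel--Cantelli lemma.
\item The same proof bounds the probability of a shared outcome after any finite number of blocks, with an explicit constant.
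\end{enumerate}
The idea of bounding point probabilities of an urn by summing the transition probabilities \emph{into} a state is taken from Chen and Wei~\cite{CW} and Chen and Kuba~\cite{CK}, who use it to show that certain urn limits have densities. Our addition is a weight that makes this idea prove monopolization.

\subsection{Organization}
The game is defined in Section~\ref{sec:model}, and the results are stated in Section~\ref{sec:robust}. Section~\ref{sec:discussion} explains the weight and adds a remark on which miner prevails. Earlier methods are compared in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} sums up. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Single-Lottery PoS Incentive Model}\label{sec:model}
We keep the assumptions of \cite[Sections~2.3 and~3.1]{Huang}.
\begin{enumerate}
\item There are two miners, $A$ and $B$, with initial stakes $a\in(0,1)$ and $b=1-a$.
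\item Every block adds the same reward $w>0$ to the stake of its proposer.
\item Stakes change in no other way.
\end{enumerate}
For each block, each miner draws an independent uniform number from $[0,1]$ and divides it by her stake. The smaller quotient wins. A miner with stake $x$ therefore beats a miner with stake $y$ with probability
\begin{equation}\label{eq:p}
p(x,y)=
\begin{cases}
\dfrac{x}{2y}, & \text{if } x\le y,\\[2mm]
1-\dfrac{y}{2x}, & \text{if } x\ge y.
\end{cases}
\end{equation}

Let $A_n$ and $B_n$ count the blocks won by the two miners among the first $n$. The reward fraction of $A$ is $\lambda_n=A_n/n$. Since $p$ depends only on the ratio of the stakes, we measure stakes in units of $w$. The state after $n$ blocks is then $(x_n,y_n)$, where
\[
x_n=\frac aw+A_n,\qquad y_n=\frac bw+B_n,\qquad s_n:=x_n+y_n=\frac1w+n .
\]

\spara{Remark} Hash values are treated as continuous, exactly as in the proof in \cite{Huang}. The numbers $a/w$ and $b/w$ need not be integers.

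\section{Robust Fairness}\label{sec:robust}

\subsection{Definition of Robust Fairness}
Robust fairness asks that a miner's reward fraction be close to her initial share in most outcomes.

\begin{definition}[$(\varepsilon,\delta)$-Fairness \cite{Huang}]
Let $\varepsilon\ge0$ and $0\le\delta\le1$. Call $[(1-\varepsilon)a,(1+\varepsilon)a]$ the \emph{fair area}. The game is $(\varepsilon,\delta)$-fair for $A$ after $n$ blocks if $\lambda_n$ lies in the fair area with probability at least $1-\delta$.
\end{definition}

\subsection{Robust Fairness for SL-PoS}
The analysis tracks one deterministic sequence, the largest weighted probability of a state.

\begin{definition}[Weighted Peak]
Let $W(x,y)=x(x+1)\,y(y+1)$ and $u_n(x,y)=\Pr[(x_n,y_n)=(x,y)]$. The \emph{weighted peak} after $n$ blocks is
\[
V_n=\max_{(x,y)}\,W(x,y)\,u_n(x,y),
\]
where the maximum is over the $n+1$ possible states. In particular, $V_0=W(a/w,b/w)$.
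\end{definition}

\begin{lemma}[Growth of the Weighted Peak]\label{lem:peak}
For every $n\ge0$,
\[
V_{n+1}\le\Big(1+\frac{8}{3s_n}\Big)V_n .
\]
\end{lemma}

A state has at most two predecessors, so the lemma amounts to bounding a sum of two fractions. It gives $V_n=O(n^{8/3})$. When both stakes are of order $n$, the weight is of order $n^4$, and the state has probability $O(n^{-4/3})$. Summing over states leads to the theorem.

\begin{theorem}\label{thm:main}
In the two-miner SL-PoS game with any $a\in(0,1)$ and $w>0$, almost surely $\lambda_n\to0$ or $\lambda_n\to1$. Moreover, for all $n\ge1$ and $\eta>0$,
\begin{equation}\label{eq:rate}
\Pr[\eta\le\lambda_n\le1-\eta]\le\frac{V_0\,(1+w)^{8/3}}{\eta^4\,n^{1/3}} .
\end{equation}
In particular, SL-PoS is not robustly fair: for any $\varepsilon,\delta\in[0,1)$ and all large $n$, $(\varepsilon,\delta)$-fairness fails for a miner whose initial share is at most $1/2$.
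\end{theorem}

The almost sure limit and the failure of robust fairness are the theorem of Huang et al. The bound \eqref{eq:rate} is a by-product of our proof. At least one miner starts with a share of at most $1/2$, so no initial allocation is robustly fair to both.

\section{Discussion}\label{sec:discussion}
Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Choice of the Weight}
To beat the number of states, point probabilities must decay faster than $1/n$. Without a weight, it would suffice for the transition probabilities into each state to sum to at most $1-\kappa/s_n$ with a fixed $\kappa>1$. For SL-PoS this sum is about $1-2/s_n$ at a tie, but only about $1-1/(2s_n)$ when one miner holds nearly everything. The weight spends the surplus in the middle to cover the deficit at the ends. Since $W$ has degree four, the factor to beat becomes $1+3/s_n$. The form $x(x+1)$ keeps the algebra exact: a step from $x-1$ to $x$ multiplies it by $(x+1)/(x-1)$, and the denominator cancels against the poorer miner's winning probability $(x-1)/(2y)$.

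For comparison, multi-lottery PoS has $p(x,y)=x/(x+y)$. At a state with two predecessors, the same computation gives the factor
\[
\frac{x+1}{s_n}+\frac{y+1}{s_n}=1+\frac3{s_n}.
\]
That protocol sits exactly on the threshold, in agreement with its beta-distributed limit. SL-PoS is below the threshold because $8/3<3$.

\subsection{Which Miner Prevails}
The proof in \cite{Huang} also notes that both limits can occur. This is easy to recover.

\begin{proposition}\label{prop:both}
For every $a\in(0,1)$ and $w>0$, each of the events $\lambda_n\to0$ and $\lambda_n\to1$ has positive probability. If $a<1/2$, then $\Pr[\lambda_n\to0]\ge1-2a$.
\end{proposition}

\spara{Remark} The closing sentence of the proof in \cite{Huang} gives the fair area limiting probability zero for every positive $\varepsilon$. This should be read with $\varepsilon$ small. By Theorem~\ref{thm:main} and Proposition~\ref{prop:both}, it holds exactly when the fair area contains neither $0$ nor $1$, that is, when $\varepsilon<1$ and $(1+\varepsilon)a<1$.

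\section{Related Work}\label{sec:related}

\spara{Incentive and Fairness}
Fanti et al.~\cite{Fanti} and Ro\c{s}u and Saleh~\cite{RS} use P\'olya urns to study PoS with selection proportional to stake. The SL-PoS model, the definition of robust fairness and the monopolization theorem are due to Huang et al.~\cite{Huang}. Their results on the other protocols have short direct proofs, and we do not revisit them.

\spara{Nonlinear Urns}
SL-PoS is an urn of the kind introduced by Hill, Lane and Sudderth~\cite{HLS}, who proved convergence to a fixed point of a continuous urn function and gave conditions excluding unstable fixed points. The shortest earlier route to monopolization that we know is the one sketched by Pemantle \cite[Section~2.4]{Pem07}. It uses $L^2$ martingale convergence to reach the zeros of the drift, and then two second-moment estimates and L\'evy's zero--one law to exclude the unstable zero. Renlund \cite[Theorems~1 and~2]{Renlund} gives the details. These theorems cover far more processes than Lemma~\ref{lem:peak}, which exploits the formula \eqref{eq:p}. For SL-PoS, the lemma replaces all of these steps.

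Rubin's exponential embedding, published by Davis~\cite{Davis}, gives a very short proof of monopoly for strongly reinforced urns in which the odds of winning have the form $f(x)/g(y)$. The SL-PoS odds are $x/(2y-x)$ for $x\le y$. They do not factor in this way, so that proof does not apply directly.

\spara{Point Probabilities}
The closest work in technique is that of Chen and Wei~\cite{CW} and Chen and Kuba \cite[Section~6.2]{CK}. For urns with multiple draws, they bound the sum of the transition probabilities into a state by $1-1/n+O(n^{-2})$. They deduce that the limit, whose existence comes from martingale convergence, is absolutely continuous. Our weighted bound is strong enough to give the existence of the limit as well. Rising factorials such as $x(x+1)$ are familiar from moment computations for P\'olya urns. Applying Borel--Cantelli along a geometric subsequence and interpolating by monotonicity is a standard device from proofs of the strong law of large numbers.

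\section{Conclusion}\label{sec:conclusion}
Monopolization in two-miner SL-PoS with a constant reward follows from a count: there are fewer than $n$ ways to share $n$ blocks substantially, and each has probability $O(n^{-4/3})$. We do not claim that the exponent in \eqref{eq:rate} is sharp. It would be interesting to find a similar weight for three or more miners.

\appendix
\section{Missing Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:peak}]
Let $(x,y)$ be a possible state after $n+1$ blocks, and write $s=s_n=x+y-1>0$. The rule \eqref{eq:p} and the weight treat the miners alike, so we may assume $x\le y$. Conditioning on the previous state gives
\[
u_{n+1}(x,y)=p(x-1,y)\,u_n(x-1,y)+p(y-1,x)\,u_n(x,y-1).
\]
Multiplying by $W(x,y)$, we get $W(x,y)\,u_{n+1}(x,y)\le c\,V_n$ with
\[
c=\frac{x+1}{x-1}\,p(x-1,y)+\frac{y+1}{y-1}\,p(y-1,x).
\]
In both displays a term is dropped if its predecessor is not a possible state. By \eqref{eq:p}, the first term of $c$ is at most $(x+1)/(2y)$. It remains to show $c\le1+8/(3s)$.

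If $y-1<x$, then $(y-x)^2<1$, so $4xy=(s+1)^2-(y-x)^2\ge s(s+2)$. Hence
\[
c\le\frac{x+1}{2y}+\frac{y+1}{2x}
=1+\frac{(y-x)^2+s+1}{2xy}\le1+\frac2s .
\]

If $y-1\ge x$, put $k=y-1$ and $r=x/k\in(0,1]$. Then $s=k(1+r)$ and $\frac{x+1}{y}=r+\frac{1-r}{k+1}\le r+\frac{1-r}{k}$. Hence
\[
c\le\frac r2+\frac{1-r}{2k}+\Big(1+\frac2k\Big)\Big(1-\frac r2\Big)
=1+\frac{5-3r}{2k}
=1+\frac{(5-3r)(1+r)}{2s}\le1+\frac{8}{3s},
\]
because $(5-3r)(1+r)=\frac{16}{3}-3\big(r-\frac13\big)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Bernoulli's inequality, $1+8/(3s_n)\le(1+1/s_n)^{8/3}=(s_{n+1}/s_n)^{8/3}$. Lemma~\ref{lem:peak} therefore telescopes to
\[
V_n\le V_0\,(s_n/s_0)^{8/3}=V_0\,(1+nw)^{8/3}\le V_0\,(1+w)^{8/3}\,n^{8/3}\qquad(n\ge1).
\]
Let $m_n=\min\{A_n,B_n\}$. The event $\eta\le\lambda_n\le1-\eta$ is the event $m_n\ge\eta n$. It consists of fewer than $n$ states, each of weight at least $(\eta n)^4$. Its probability is thus at most $nV_n/(\eta n)^4$, which proves \eqref{eq:rate}.

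The bound \eqref{eq:rate} is summable along $n=2^j$. The first Borel--Cantelli lemma, applied for each rational $\eta>0$, gives $m_{2^j}/2^j\to0$ almost surely. Since $m_n$ is nondecreasing, for $2^{j-1}<n\le2^j$ we have
\[
\min\{\lambda_n,1-\lambda_n\}=\frac{m_n}{n}\le2\,\frac{m_{2^j}}{2^j}\longrightarrow0 .
\]
As $|\lambda_{n+1}-\lambda_n|\le1/(n+1)$, the sequence eventually stays on one side of $1/2$. Therefore $\lambda_n\to0$ or $\lambda_n\to1$.

Finally, if $a\le1/2$ and $\varepsilon<1$, the fair area is contained in $[\eta,1-\eta]$ with $\eta=(1-\varepsilon)a>0$. By \eqref{eq:rate}, its probability is below $1-\delta$ for all large $n$. The same applies to $B$ if $b\le1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:both}]
Let $Z_n=x_n/s_n$, so that $Z_0=a$ and $Z_n-\lambda_n\to0$. Suppose $a<1/2$, and let $\tau$ be the first $n$ with $Z_n\ge1/2$. On the event $n<\tau$ we have $p(x_n,y_n)=x_n/(2y_n)\le Z_n$. There, the conditional expectation of $Z_{n+1}$ given the first $n$ blocks is
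\[
\frac{x_n+p(x_n,y_n)}{s_n+1}\le Z_n .
\]
By induction $\E[Z_{\min\{n,\tau\}}]\le a$, and Markov's inequality gives $\Pr[\tau\le n]\le2a$ for every $n$. Thus $\tau=\infty$ with probability at least $1-2a$. On that event the limit in Theorem~\ref{thm:main} is $0$.

For general $a$, choose $N$ with $a/(1+Nw)<1/2$. With positive probability $B$ wins the first $N$ blocks. What follows is an SL-PoS game in which $A$ starts with a share below $1/2$, so $\Pr[\lambda_n\to0]>0$. Exchanging the miners gives $\Pr[\lambda_n\to1]>0$.
\end{proof}

\end{document}
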